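# The Null Space Threshold of $l_1$ Minimization Is Computationally Optimal under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties identify a sparse model under weaker conditions than the $l_1$ penalty, provided that a global minimizer can be computed. Assuming the randomized exponential time hypothesis, we prove that the resulting null space guarantees cannot be attained efficiently. It is known that $l_1$ minimization recovers every $k$-sparse vector when the null space constant of order $k$ is below 1. We show that, for any $\varepsilon>0$ and $t\ge2$, no polynomial time method does so for all matrices whose null space constant of order $tk$ is at most $1+\varepsilon$. Consequently, for any $p<1$, no polynomial time method recovers under the $l_p$ null space property. In addition, recovery for all matrices with restricted isometry constant $\delta_{2k}\le\delta$ requires a running time exponent at least of order $(1-\delta)^{-1}/\log\frac1{1-\delta}$ as $\delta\to1$.

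**Keywords:** Sparse Model Estimation, Graduated Nonconvexity, Null Space Property, Restricted Isometry, Computational Complexity

## 1. Introduction

A basic task in model estimation is to determine a vector $x$ with at most $k$ nonzero components from data $b=Ax$. Minimizing the number of nonzero components is NP-hard in general [1]. On the other hand, $l_1$ minimization recovers every such $x$ if and only if the null space constant of $A$ of order $k$ is less than 1 [2]. This holds under a restricted isometry property [3], the sharp condition of order $2k$ being $\delta_{2k}<1/\sqrt2$ [4].

Nonconvex penalties promise more, see, e.g., [5] [6]. The global minimizer of the $l_p$ penalty with $p<1$ is correct under a weaker null space property, and any $\delta_{2k}<1$ is sufficient when $p$ is small [7]. Many methods have been designed to reach such a minimizer. Iteratively reweighted least squares converges to it locally under the $l_p$ null space property [8]. Coleman and Li [9], following [10], propose to track a global minimizer through a sequence of increasingly nonconvex approximations. It is therefore natural to ask whether some efficient method inherits the recovery guarantee of the global minimizer.

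Existing hardness results do not answer this question. The NP-hardness of concave regularization [11] [12] concerns arbitrary matrices, for which the global minimizer need not recover anything. The results in [13] concern verifying a recovery condition, rather than recovering a vector when the condition is known to hold. The lower bounds in [14] [15] concern prediction error, and the recent lower bound in [16] concerns sparse approximation. For codes over finite fields, [17] establishes hardness of decoding beyond half of the minimum distance, where a solution need not be unique. Hardness with a strong uniqueness promise has been obtained for lattice problems in [18]. To our knowledge, no earlier result excludes a polynomial time method which performs noiseless recovery whenever the null space constant of order $2k$ is bounded by a given constant.

In this paper we determine the computational threshold for the null space constant. Under the randomized exponential time hypothesis, we establish the following.

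- No polynomial time method recovers all $k$-sparse vectors for all matrices with null space constant at most $1+\varepsilon$. This is true for every $\varepsilon>0$, even if the constant is taken at order $tk$ for an arbitrarily large fixed $t$ (Theorem 4.1).
- The same holds under the $l_p$ null space property for every $p<1$. In addition, for any concave nondecreasing penalty which vanishes at 0 and is not linear on $[0,1]$, the global minimizer is hard to compute even when it is unique and correct (Theorem 4.1 and Corollary 4.1).
- Every polynomial time method fails on some matrices with $\delta_{2k}\le\delta$, for a constant $\delta<1$ which depends only on the exponent of its running time (Theorem 4.2).

These are worst case statements. They apply in particular to graduated nonconvexification, with any schedule and any solver for the subproblems, as long as the total work is polynomial.

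All three results come from one matrix with entries $0,\pm1$. On small sets of columns it behaves like an expander, except for one hidden set of $k$ columns which encodes the solution of a satisfiability problem. The construction combines several known ideas. We use the incidence matrices of [19] [20], a vector valued polynomial encoding in the spirit of [21], and the near transitivity argument of [22]. The Wronskian argument in Lemma 3.1 is from [23], and its connection with expansion appears in [24]. The passage from expansion to a null space property follows [25]. Our contribution is to obtain expansion and hardness in the same matrix, so that the hidden solution has no sparse competitor, even approximately.

## 2. Recovery Conditions and Nonconvex Penalties

Let $A\in\mathbb R^{m\times n}$. For an index set $T$, let $v_T$ be the vector which equals $v$ on $T$ and zero elsewhere, and let $\mathbf 1_T$ be the indicator vector of $T$. For $0<p\le1$, the $l_p$ *null space constant* of order $j$ and the *section constant* of $A$ are

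$$\gamma_p(A,j)=\sup_{Av=0,\ v\ne0}\ \max_{|T|\le j}\frac{\|v_T\|_p^p}{\|v_{T^c}\|_p^p},\qquad \omega(A)=\inf_{Av=0,\ v\neq0}\frac{\|v\|_1}{\|v\|_2}.$$

Minimizing $\|x\|_p^p$ subject to $Ax=b$ recovers every $k$-sparse vector if and only if $\gamma_p(A,k)<1$ [2]. The condition $\omega(A)>2\sqrt k$ implies $\gamma_1(A,k)<1$, since $\|v_T\|_1\le\sqrt k\|v\|_2$, see [26]. Scaling $A$ does not change the recovery problem. We therefore let $\delta_{2k}(A)$ be the smallest $\delta$ such that, for some $c>0$,

$$(1-\delta)\|x\|_2^2\le c\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all }2k\text{-sparse }x.$$

We consider the $l_0$ regularization problem

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\mu\|x\|_0 \tag{2.1}$$

and the concave regularization problem

$$\min_x\ \sum_{i=1}^n\phi(|x_i|)\quad\text{subject to } Ax=b. \tag{2.2}$$

The next two lemmas show that a null space constant slightly above 1 does not hinder the global minimizer of a nonconvex penalty.

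**Lemma 2.1.** *If $t$ is a positive integer and $\gamma_1(A,tk)\le2$, then $\gamma_p(A,k)\le3t^{p-1}$ for $0<p<1$.*

*Proof.* Let $Av=0$ and $\|v\|_1=1$. The components outside the $tk$ largest have total magnitude at least $1/3$, and each has magnitude at most $1/(tk)$. Hence the $p$th powers of their magnitudes sum to at least $(tk)^{1-p}/3$. By Hölder's inequality, the corresponding sum for the $k$ largest components is at most $k^{1-p}$. □

**Lemma 2.2.** *Let $\phi$ be concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$, and not linear on $[0,1]$. There exist $\varepsilon>0$ and an integer $t$, depending only on $\phi$, with the following property. If $\gamma_1(A,tk)\le1+\varepsilon$, then every $k$-sparse $x\in\{0,1\}^n$ is the unique global minimizer of (2.2) for $b=Ax$.*

*Proof.* Scale so that $\phi(1)=1$. There are $\tau,\varepsilon\in(0,1)$ with $\phi(\tau)>(1+\varepsilon)\tau$. Choose $t\ge1+3/\tau$.

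Let $Av=0$ and $v\ne0$. Let $T$ consist of the support of $x$ and the indices of the $(t-1)k$ largest components of $v$. Put $\sigma=\|v_{T^c}\|_1\ge\|v\|_1/3$. By concavity, $\phi(|1+v_i|)\ge1-\min(|v_i|,1)$. Thus replacing $x$ by $x+v$ decreases the penalty on $T$ by at most $\min((1+\varepsilon)\sigma,k)$.

Let $\theta=\min(1,k/\sigma)$. For $i\notin T$ we have $\theta|v_i|\le3/(t-1)\le\tau$. Therefore the penalty on $T^c$ increases by at least

$$\sum_{i\notin T}\phi(\theta|v_i|)\ge\frac{\phi(\tau)}{\tau}\,\theta\sigma>(1+\varepsilon)\min(\sigma,k),$$

which exceeds the decrease. □

Lemma 2.2 covers the piecewise linear penalty $\min(\sqrt\lambda|z|,1)$ of [9] for every $\lambda>1$. It also covers concave quadratic penalties with arbitrarily small negative curvature.

We say that a method *recovers on* a class of pairs $(A,k)$ if, for each pair in the class and each $k$-sparse $x\in\{0,1\}^n$, it computes $x$ from $(A,k,Ax)$ with probability at least $2/3$. A method which approximates each component with error less than $1/2$ also recovers, after rounding. Our matrices have entries $0,\pm1$, and running time is measured in terms of $M=mn$.

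**Assumption 2.1** (randomized exponential time hypothesis). There exists $c>0$ such that no bounded error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{cN})$.

Call a formula *reduced* if each clause has at most three literals, each variable occurs between one and three times, and there is exactly one satisfying assignment.

**Lemma 2.3.** *Under Assumption 2.1, there exists $c_0>0$ such that no randomized algorithm finds, with probability at least $2/3$ and in time $O(2^{c_0N})$, the satisfying assignment of every reduced formula with $N$ variables.*

*Proof.* We use two published results. By [27], Assumption 2.1 fails if 3-CNF formulas with at most one solution can be decided in randomized time $O(2^{\eta N})$ for every $\eta>0$. By the sparsification lemma [28], for every $\eta>0$, a 3-CNF formula can be written in time $2^{\eta N}N^{O(1)}$ as an equivalent disjunction of at most $2^{\eta N}$ 3-CNF formulas on the same variables, each with at most $C_\eta N$ clauses.

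In each of these formulas, replace every occurrence of a variable by a new variable, and join the copies by a cycle of implications. If the original formula has exactly one solution, then one of the resulting formulas is reduced, and it has at most $3C_\eta N$ variables.

Suppose that the lemma is false. Run the algorithm with $c_0=\eta/(3C_\eta)$ on each formula, with a time limit, and verify its output. This decides the original formula in time $2^{2\eta N}N^{O(1)}$. Since $\eta$ is arbitrary, Assumption 2.1 fails. □

## 3. Construction of the Sensing Matrix

Fix an integer $a\ge10^5$ and a reduced formula with $N\ge a^{71}$ variables. Set

$$k=a^{12},\qquad J=4ak,\qquad s=2J,\qquad d=as,\qquad \ell=\lceil15N/d^3\rceil. \tag{3.1}$$

Then $d=8a^{14}$, $N\ge d^5$, and $\ell\le16N/d^3$. Let $F$ be the field of prime order $q$, where $d<q\le2d$. We regard $[d]=\{1,\dots,d\}$ and $[k]$ as subsets of $F$. The construction has three steps.

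**An array.** Divide the variables into $d$ groups of size at most $\lceil N/d\rceil$. Each group accounts for at most $6N/d$ occurrences. The *type* of a clause is the list of the groups of its variables, so there are at most $3d^3$ types. Distribute the clauses of each type as evenly as possible among $d$ clause groups. The number of occurrences with clause group $i$ and variable group $j$ is then at most

$$6N/d^2+9d^3\le15N/d^2\le d\ell.$$

Hence, in an array $z:[d]^3\to F^\ell$, each such occurrence can be given its own scalar entry of $z(i,j,\cdot)$.

For each $i\in[d]$ we impose three kinds of equations:

- each used entry of $z(i,\cdot,\cdot)$ is 0 or 1, and each unused entry is 0;
- each clause in clause group $i$ is satisfied by its entries in $z(i,\cdot,\cdot)$;
- the entries of $z(\cdot,i,\cdot)$ which represent the same variable are equal.

Each kind needs at most $d^2\ell$ equations of degree at most three. Padding with zeros, we write them as

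$$G_i\big(z(i,\cdot,\cdot),\,z(\cdot,i,\cdot)\big)=0,\qquad i\in[d], \tag{3.2}$$

where $G_i$ is a polynomial map of degree at most three with $3d^2\ell$ components. System (3.2) has exactly one solution.

**Polynomials.** Let $\mathcal P$ be the space of pairs $P=(Z,R)$ of vector valued polynomials in $X_1,X_2,X_3$ over $F$ of the following form. The polynomial $Z$ has $\ell$ components and degree less than $d$ in each variable. The polynomial $R$ has $3\ell$ components, degree less than $3d$ in $X_1$, and degree less than $d$ in $X_2$ and in $X_3$. Let $L_i$ be the Lagrange polynomials for the nodes $[d]$, and define

$$\Phi_P(X)=\sum_{i=1}^dL_i(X)\,G_i\big(Z(X,\cdot,\cdot),Z(\cdot,X,\cdot)\big)-R(X,\cdot,\cdot)\prod_{i=1}^d(X-i), \tag{3.3}$$

where the dots range over $[d]$. This is a vector of $3d^2\ell$ polynomials of degree less than $4d$.

If $\Phi_P=0$, then setting $X=i$ shows that the restriction of $Z$ to $[d]^3$ solves (3.2). This determines $Z$. For this $Z$, the sum in (3.3) is divisible by $\prod_i(X-i)$, and the quotient determines exactly one $R$ by interpolation in $X_2$ and $X_3$. Thus there is exactly one $P^*\in\mathcal P$ with $\Phi_{P^*}=0$.

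**Columns and rows.** We call the elements of $[k]$ *points*. For a point $u$ and $c\in\{1,2,3\}$, let $E_u^cP$ be the remainder of $P$ modulo $(X_c-u)^s$. These linear operators commute when their upper indices differ. By the Chinese remainder theorem, the remainders $E_u^cQ$ at $3a$ distinct points can be prescribed arbitrarily, and they determine a unique $Q$ of degree less than $3d$ in $X_c$. In particular, for such $Q$,

$$E_u^cQ=0\text{ at }3a\text{ points }u\quad\Longrightarrow\quad Q=0. \tag{3.4}$$

The triple $(E_u^1P,E_u^2P,E_u^3P)$ determines $\Phi_P$ modulo $(X-u)^s$. If $P\in\mathcal P$ and $(X-u)^s$ divides $\Phi_P$, we call this triple a *label at $u$* and denote it by $[u,P]$. The labels $[u,P^*]$ are called *planted*, and $S$ is the set of the $k$ planted labels.

For points $u<w$, the *trace* on $\{u,w\}$ of a label $[u,P]$ or $[w,P]$ is the list

$$\big(E_u^cE_w^{c'}P\big)_{c\ne c'}.$$

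It depends only on the label and not on the representative $P$. A label at $u$ and a label at $w$ are *compatible* if they have the same trace on $\{u,w\}$.

The real matrix $B$ has one column for each label. It has one row for each pair $u<w$ and each trace on $\{u,w\}$ which occurs. In this row, the labels at $u$ with that trace have entry $1$, the labels at $w$ with that trace have entry $-1$, and all other entries are zero. We say that a row *contains* the labels with nonzero entries.

Every label is contained in exactly $k-1$ rows. Any two planted labels share a row, and every row contains either no planted label or two with opposite signs. Thus $B\mathbf 1_S=0$. Finally, let

$$A=\begin{pmatrix}B\\ 1\ \cdots\ 1\end{pmatrix},\qquad b=A\mathbf 1_S=(0,\dots,0,k)^T. \tag{3.5}$$

Note that $A$ and $b$ can be written down without knowing $P^*$. The triples at one point form a space of dimension at most $36\ell sd^2\le576N/a$ over $F$. We compute a basis, enumerate the space, and test each triple. Since $n\le kq^{576N/a}$ and $m\le kn+1$, both $M$ and the construction time are at most

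$$2^{CN(\log a)/a}, \tag{3.6}$$

where $C$ is an absolute constant.

We now show that labels rarely share rows. We first consider labels at the same point.

**Lemma 3.1.** *Two distinct labels share at most $a$ rows. In addition, let $U$ be a set of $j$ labels at $u$, where $1\le j\le J$, and let $j-\nu_w$ be the number of their distinct traces on $\{u,w\}$. Then*

$$\sum_{w\ne u}\nu_w\le8aj^{3/2}.$$

*Proof.* Labels at different points share at most one row. For a label $[u,P]$, regard $E_u^1P$, $E_u^2P$, $E_u^3P$ as polynomials in $X_2$, $X_3$, $X_2$ respectively, and rename this variable $Y$. By listing the coefficients of the monomials in the other variables, we identify the label with a vector of polynomials in $Y$ of degree less than $d=as$. If two labels at $u$ have the same trace on $\{u,w\}$, then their difference is divisible by $(Y-w)^s$. For distinct labels this happens for fewer than $a$ points $w$, which proves the first statement.

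Next we claim that, for any $U'\subseteq U$, there are at most $2a|U'|$ points $w$ at which two labels of $U'$ have the same trace. Let $H$ be the span over $F$ of the vectors in $U'$. Let $H_i$ be the space of the $i$th components of those vectors in $H$ whose earlier components vanish, and let $h_i=\dim H_i$. Then $\sum_ih_i=\dim H\le|U'|$. If $w$ is one of the points to be counted, then some $H_i$ contains a nonzero multiple of $(Y-w)^s$.

Suppose $h_i\ge1$. Choose a basis of $H_i$ with distinct degrees, and let $W$ be its Wronskian. The leading coefficient of $W$ is the product of the leading coefficients of the basis and the Vandermonde determinant of their degrees. This is nonzero because $q>d$. In addition, $\deg W<h_id$. A change of basis multiplies $W$ by a nonzero constant. Hence, if $H_i$ contains a nonzero multiple of $(Y-w)^s$, then $W$ vanishes at $w$ to order at least $s-h_i+1>s/2$. There are at most $2h_id/s=2ah_i$ such points. Summing over $i$ proves the claim.

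Now form $U'$ by keeping each label of $U$ independently with probability $j^{-1/2}$. There are at least $\nu_w/2$ disjoint pairs in $U$ whose two members have the same trace on $\{u,w\}$. Since $\nu_w\le j$, the probability that one of these pairs is kept is at least

$$1-e^{-\nu_w/(2j)}\ge\nu_w/(4j).$$

Taking expectations in the claim gives $\sum_w\nu_w/(4j)\le2a\sqrt j$. □

**Lemma 3.2.** *Among any $7a$ pairwise compatible labels at distinct points, at least one is planted.*

*Proof.* Write the labels as $[u,P_u]$, and divide their points into sets $I_0$ and $I_1$ of sizes $3a$ and $4a$. Let $P=(Z,R)$ be the polynomial vector of degree less than $3d$ in $X_1$ with $E_u^1P=E_u^1P_u$ for $u\in I_0$. It has degree less than $d$ in $X_2$ and in $X_3$. For $w\in I_1$ and $c\in\{2,3\}$, compatibility gives

$$E_u^1E_w^c(P-P_w)=E_u^1E_w^c(P_u-P_w)=0\qquad\text{for all }u\in I_0.$$

Hence $E_w^cP=E_w^cP_w$ by (3.4). In particular, for $e\ge d$, the coefficient of $X_1^e$ in $Z$ is annihilated by $E_w^2$ for all $w\in I_1$. It is therefore zero, and $P\in\mathcal P$.

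For $w\in I_1$ and each of the $4a-1$ other points $y\in I_1$, we have

$$E_y^2E_w^1(P-P_w)=E_y^2E_w^1(P_y-P_w)=0.$$

Thus $E_w^1P=E_w^1P_w$, again by (3.4). We have shown that $P$ and $P_w$ have the same triple at every $w\in I_1$. Consequently $\Phi_P$ is divisible by $\prod_{w\in I_1}(X-w)^s$, which has degree $4d$. Hence $\Phi_P=0$ and $P=P^*$. The labels at the points of $I_1$ are planted. □

Let $T\supseteq S$ be a set of labels. A row is *crowded by $T$* if it contains a label of $T\setminus S$ together with at least one other label of $T$.

**Theorem 3.1.** *If $T\supseteq S$ and $|T|\le J$, then the rows crowded by $T$ have in total at most*

$$\Delta=k^2/a^3$$

*nonzero entries in the columns of $T$.*

*Proof.* Let $T_0=T\setminus S$. Define the *excess* of a row as the number of labels of $T_0$ which it contains, reduced by one if the row meets $T_0$ but not $S$. A row is crowded exactly when its excess is positive. In that case the number of its labels in $T$ is at most three times its excess. The total excess is $e_1+e_2+e_3$, where

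- $e_1$ is the sum, over all $u$ and all $w\neq u$, of the numbers $\nu_w$ in Lemma 3.1 for the labels of $T_0$ at $u$;
- $e_2$ is the number of rows which contain labels of $T_0$ at two different points;
- $e_3$ is the number of rows which meet both $T_0$ and $S$.

Lemma 3.1 gives $e_1\le8aJ^{3/2}$. If a label of $T_0$ at $u$ lies in a row which meets $S$, then this row contains $[u,P^*]$. Hence $e_3\le aJ$.

To bound $e_2$, choose in each of these rows one label of $T_0$ at each of the two points, and join them by an edge. This defines a simple graph $\Gamma$ on $T_0$ with $e_2$ edges. Adjacent labels are compatible, and each label has at most one neighbor at any given point.

Consider incompatible labels $[u,P]$ and $[w,P']$, where $u\ne w$. There are $c\ne c'$ with $Q=E_u^cE_w^{c'}(P-P')\ne0$. Let $c''$ be the remaining index. If $[y,P'']$ is compatible with both labels, then $E_y^{c''}E_u^cE_w^{c'}$ annihilates both $P-P''$ and $P''-P'$. Thus $E_y^{c''}Q=0$. By (3.4) this happens for fewer than $3a$ points $y$. Hence an incompatible pair has fewer than $3a$ common neighbors in $\Gamma$.

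On the other hand, let a label $i$ have degree $g_i$ in $\Gamma$. Its neighbors lie at distinct points, and by Lemma 3.2 no $7a$ of them are pairwise compatible. By Turán's theorem they include at least $g_i^2/(14a)-g_i/2$ incompatible pairs. Counting in both ways gives

$$\sum_{i\in T_0}\Big(\frac{g_i^2}{14a}-\frac{g_i}2\Big)\le\frac{3aJ^2}2.$$

Since $\sum_ig_i\le J^2$, we obtain $\sum_ig_i^2\le28a^2J^2$. The Cauchy–Schwarz inequality yields $(2e_2)^2\le28a^2J^3$, so $e_2\le3aJ^{3/2}$.

Using (3.1) and $a\ge10^5$, we conclude that

$$3(e_1+e_2+e_3)\le36aJ^{3/2}=288\,k^2a^{-7/2}\le\Delta.\qquad\square$$

## 4. Computational Complexity Results

We first translate Theorem 3.1 into recovery conditions.

**Lemma 4.1.** *The matrix (3.5) satisfies $\gamma_1(A,ak)\le1+1/a$ and $\omega(A)\ge(2-164/a)\sqrt k$.*

*Proof.* Let $Av=0$ and $\|v\|_1=1$. In each of the $k-1$ rows of $B$ containing a label $i$, the value $|v_i|$ is at most the sum of $|v_j|$ over the other labels in the row. Each $j\ne i$ appears in at most $a$ of these rows. Hence $(k-1)|v_i|\le a$, and

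$$\|v\|_\infty\le2a/k. \tag{4.1}$$

Write $v=\alpha\mathbf 1_S+r$, where $\alpha$ is the mean of $v$ on $S$. By the last row of $A$, the sums of $v$ over $S$ and $S^c$ are opposite. Thus

$$|\alpha|k\le1/2. \tag{4.2}$$

Let $T\supseteq S$ with $|T|\le2ak$. For $j\notin T$, let $o_j$ be the number of rows of $B$ which contain $j$ and meet $T$. Let $T'$ consist of the $2ak$ labels outside $T$ with the largest $o_j$, or of all labels outside $T$ if there are fewer. For $j\in T'$, each row counted by $o_j$ is crowded by $T\cup T'$. Theorem 3.1 gives $\sum_{j\in T'}o_j\le\Delta$, and consequently $o_j\le\Delta/(2ak)$ for the remaining labels. From $Bv_T=-Bv_{T^c}$ and (4.1),

$$\|Bv_T\|_1\le\sum_{j\notin T}o_j|v_j|\le\frac{2a\Delta}k+\frac\Delta{2ak}\le\frac{3a\Delta}k.$$

Now consider

$$I=(k-1)\|v_{T\setminus S}\|_1+\sum_{\{i,j\}\subseteq S}|v_i-v_j|.$$

We distribute $I$ among the rows of $B$. A row receives $|v_j|$ for each $j\in T\setminus S$ which it contains, and it receives $|v_i-v_j|$ if it contains the planted labels $i$ and $j$. A row which is not crowded by $T$ receives exactly the magnitude of its component of $Bv_T$. The crowded rows receive at most $\Delta\|v\|_\infty$ in total. Therefore $I\le5a\Delta/k=5k/a^2$. Since $\|r_S\|_1\le\frac2k\sum_{\{i,j\}\subseteq S}|v_i-v_j|$, it follows that

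$$\|r_T\|_1\le2I/k\le10/a^2. \tag{4.3}$$

Any set of at most $ak$ labels is contained in such a set $T$. By (4.2) and (4.3), $\|v_T\|_1\le1/2+10/a^2$. Hence

$$\gamma_1(A,ak)\le\frac{1+20/a^2}{1-20/a^2}\le1+\frac1a.$$

For the second bound, let $T$ consist of $S$ and the indices of the $ak$ largest components of $v$. We have $\|r\|_\infty\le4a/k$, and $|r_j|\le1/(ak)$ for $j\notin T$. Therefore

$$\|v\|_2^2=\alpha^2k+\|r\|_2^2\le\frac1{4k}+\frac{4a}k\cdot\frac{10}{a^2}+\frac1{ak}=\frac{1+164/a}{4k}.$$

The bound follows from $(1+x)^{-1/2}\ge1-x/2$. □

**Lemma 4.2.** *For every $2k$-sparse vector $x$, the matrix (3.5) satisfies*

$$\frac k6\|x\|_2^2\le\|Ax\|_2^2\le3ak\|x\|_2^2.$$

*In particular, $\delta_{2k}(A)\le1-1/(10a)$.*

*Proof.* By Lemma 3.1, distinct columns of $B$ have inner product at most $a$ in magnitude. Since $\|x\|_1^2\le2k\|x\|_2^2$,

$$\|Ax\|_2^2\le k\|x\|_2^2+(a+1)\|x\|_1^2\le3ak\|x\|_2^2.$$

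For the lower bound, let $T$ be the union of $S$ and the support of $x$, so that $|T|\le3k$. Write $x=\alpha\mathbf 1_S+r$, where $r$ sums to zero on $S$. Then $Bx=Br$. Call a row of $B$ *heavy* if it contains more than $120a$ labels of $T$, and *light* otherwise. By Lemma 3.1, each label of $T$ lies in at most $3ka/(120a)=k/40$ heavy rows.

The square of a component of $Br$ consists of a main part and cross terms. The main part is the sum of $r_j^2$ over the labels $j\in T\setminus S$ in the row, plus $(r_i-r_j)^2$ if the row contains the planted labels $i$ and $j$. Cross terms occur only in crowded rows. The main parts of all rows sum to

$$(k-1)\|r_{T\setminus S}\|_2^2+k\|r_S\|_2^2\ge(k-1)\|r\|_2^2,$$

and those of the heavy rows sum to at most $2(k/40)\|r\|_2^2$.

The cross terms of the light rows sum to $r^TKr$ for a symmetric matrix $K$ indexed by $T$. Lemma 3.1 gives $|K_{ij}|\le a$, and Theorem 3.1 gives $\sum_{i,j}|K_{ij}|\le120a\Delta$. Hence

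$$\|K\|_F^2\le120a^2\Delta=120k^2/a\le(0.04k)^2.$$

Keeping only the light rows, we obtain

$$\|Bx\|_2^2\ge(k-1-0.05k-0.04k)\|r\|_2^2\ge0.9k\|r\|_2^2.$$

Finally, $|\alpha|k\le|\sum_ix_i|+\sqrt{2k}\,\|r\|_2$. Thus

$$k\|x\|_2^2=\alpha^2k^2+k\|r\|_2^2\le2\Big(\sum_ix_i\Big)^2+5k\|r\|_2^2\le6\|Ax\|_2^2.$$

The ratio of the two bounds is $18a$, so $\delta_{2k}(A)\le(18a-1)/(18a+1)\le1-1/(10a)$. □

Any method which recovers for the matrices (3.5) now solves reduced formulas, by the following procedure.

> **Reduction Algorithm.** Let a reduced formula and the parameter $a$ be given.
>
> 1) Construct $A$ and $b$ in (3.5).
> 2) Apply the recovery method to $(A,k,b)$ to obtain $\mathbf 1_S$.
> 3) Interpolate $P^*=(Z^*,R^*)$ from $3a$ planted labels. Read the satisfying assignment from the values of $Z^*$ on $[d]^3$.

Steps 1) and 3) take time bounded by (3.6), after increasing $C$ if necessary.

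**Theorem 4.1.** *Suppose Assumption 2.1 holds. Fix $\varepsilon>0$, $0<p<1$, and an integer $t\ge2$. Consider the class of pairs $(A,k)$ in which $A$ has entries $0,\pm1$ and satisfies all of*

$$\gamma_1(A,tk)\le1+\varepsilon,\qquad\omega(A)\ge(2-\varepsilon)\sqrt k,\qquad\gamma_p(A,k)\le\varepsilon. \tag{4.4}$$

*No randomized method recovers on this class in polynomial time, or even in time $M^{O((\log M)^{0.01})}$.*

*Proof.* Choose $a=\lfloor N^{1/71}\rfloor$. By Lemmas 4.1 and 2.1, the matrix (3.5) satisfies (4.4) for all sufficiently large $N$. By (3.6), $\log M=O(N^{70/71}\log N)$. Since $1.01\cdot70/71<1$, a method with the stated running time makes the Reduction Algorithm run in time $2^{o(N)}$. This contradicts Lemma 2.3. □

The constants 1 and 2 and the range $p<1$ in Theorem 4.1 are sharp. If $\gamma_1(A,k)<1$, and in particular if $\omega(A)>2\sqrt k$, linear programming recovers in polynomial time.

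We also note that the difficulty does not come from ambiguity or instability of the model. Let $\sigma_k(x)$ be the $l_1$ distance from $x$ to the $k$-sparse vectors. Under the first condition in (4.4), any two solutions of $Ax=b$ satisfy

$$\|x-x'\|_1\le(2+\varepsilon)\big(\sigma_k(x)+\sigma_k(x')\big).$$

This follows by applying the condition to $x-x'$ and the indices of the $k$ largest components of each solution.

**Corollary 4.1.** *Suppose Assumption 2.1 holds, and let $\phi$ be as in Lemma 2.2. Consider the pairs $(A,k)$, with entries $0,\pm1$, for which every $k$-sparse $x\in\{0,1\}^n$ is the unique global minimizer of (2.2) for $b=Ax$. No randomized polynomial time method computes the global minimizer for all such problems. The same holds for (2.1) with $\mu=1$.*

*Proof.* It suffices to show that the matrices in the proof of Theorem 4.1 have the stated property for large $N$. For (2.2) this follows from Lemmas 2.2 and 4.1.

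For (2.1), the objective at $x$ is $\|x\|_0$, and any vector with more nonzero components has a larger objective. Suppose that $x'\ne x$ has $j\ge0$ fewer nonzero components. Then $\|x'-x\|_2^2$ is positive and at least $j$. By Lemma 4.2,

$$\tfrac12\|Ax'-b\|_2^2\ge\frac k{12}\|x'-x\|_2^2>j.$$

Hence $x'$ also has a larger objective. □

Keeping $a$ fixed gives the result for the restricted isometry constant.

**Theorem 4.2.** *Suppose Assumption 2.1 holds. There exist $c_1>0$ and $\delta_0<1$ with the following property. Let $\delta_0<\delta<1$, and suppose that a randomized method recovers in time $O(M^\beta)$ on the class of pairs $(A,k)$ with entries $0,\pm1$ and $\delta_{2k}(A)\le\delta$. Then*

$$\beta\ge\frac{c_1}{(1-\delta)\log\frac1{1-\delta}}.$$

*In particular, for every polynomial time method there is a constant $\delta<1$ such that the method does not recover on this class.*

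*Proof.* Choose $a=\lfloor1/(10(1-\delta))\rfloor$, which is at least $10^5$ when $\delta_0$ is close to 1. By Lemma 4.2, the matrix (3.5) satisfies $\delta_{2k}(A)\le\delta$ whenever $N\ge a^{71}$. Smaller formulas can be solved by enumeration. By (3.6), the Reduction Algorithm takes time $O(2^{C(1+\beta)N(\log a)/a})$. Lemma 2.3 implies

$$1+\beta>\frac{c_0\,a}{C\log a}.$$

The right side exceeds 2 when $\delta_0$ is sufficiently close to 1, and the result follows. □

## 5. Concluding Remarks

Graduated nonconvexification starts from a convex problem in order to reach the global minimizer of a penalty with better recovery properties. Under the randomized exponential time hypothesis, we have shown that no efficient method can turn these properties into a guarantee for all matrices with null space constant at most $1+\varepsilon$. This is so although the sparse model is unique and stable, and although an arbitrarily slight concavity of the penalty makes it the global minimizer on the hard instances. In terms of the null space constant and of the section constant, the thresholds of $l_1$ minimization are the thresholds for all polynomial time methods.

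Our results concern the worst case over classes of matrices. They do not exclude better performance of nonconvex methods for random or specially structured matrices, such as those in the experiments of [9].

For the restricted isometry constant the conclusion is weaker, since the constant $\delta<1$ in Theorem 4.2 depends on the exponent of the running time. We have not shown that a single $\delta<1$ defeats all polynomial time methods. We also do not know whether Assumption 2.1 can be replaced by $\mathrm{NP}\ne\mathrm{RP}$ in the polynomial time statement of Theorem 4.1.
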